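# Virtual Network Embedding up to One Link

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding a feasible solution for the single-path Virtual Network Embedding Problem (VNEP) is NP-Hard even when the virtual network has two links. This work shows that, for a fixed virtual network, the difficulty lies in one link per physical edge. We present an algorithm for undirected substrates with arbitrary capacities and demands. It either proves that no feasible mapping exists, or returns a mapping in which every overloaded edge becomes feasible when any one of its links is removed. No load exceeds twice the capacity. For $h$ virtual nodes, $k$ virtual links and $n$ physical nodes, the running time is $f(k)\,n^h$ times a polynomial in the input size. The factor $n^h$ disappears when the hosts are given. Unless P = NP, the overload cannot be reduced to any smaller fraction of the smallest demand on the edge. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(h/\log h)$. The algorithm gives no guarantee on the cost of the mapping.

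**Keywords:** Virtual Network Embedding. Unsplittable Flow. Parameterized Approximation. Graph Minors.

## 1 INTRODUCTION

A provider of virtual networks usually serves small requests on a large infrastructure. The experiments of Moura (2015) follow this pattern, with at most 18 virtual nodes and up to 270 physical nodes. In them, the running time of Branch & Price depends strongly on the request and much less on the substrate.

The same thesis proves that finding a feasible mapping is NP-Hard, by a reduction from Bin Packing. That problem is easy in two situations. The first is when the number of items is fixed. The second is when a bin may overflow by one item: if the total weight does not exceed the total capacity, it suffices to place the items in decreasing order, each in a bin that has not overflowed yet. Removing any item from an overflowing bin then repairs it.

It is natural to ask whether the VNEP inherits these two escapes. Neither works alone, as Section 3.3 shows. This work proves that they work together. Call a mapping *almost feasible* if no link uses an edge that is too thin for it, and every overloaded edge is repaired by removing any one of its links. The contributions, all for undirected networks, are the following:

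- for every fixed virtual network, a polynomial time algorithm finds an almost feasible mapping or proves that no feasible one exists, with no assumption on the substrate or on the demands (Theorem 5.4.1);
- as a consequence, minimum congestion unsplittable flow has a 2-approximation that is fixed-parameter tractable in the number of commodities, without the no-bottleneck assumption (Corollary 1);
- the overload allowed on an edge, which is its smallest demand, is optimal unless P = NP (Proposition 1, a consequence of a known hardness result);
- the same task is NP-Hard and W[1]-Hard when the virtual network is part of the input, and the exponent of the algorithm is optimal up to a logarithmic factor under the Exponential Time Hypothesis, ETH (Theorem 3.3.1).

Chapter 2 reviews earlier results. Chapter 3 defines the problem and proves the lower bounds. Chapter 4 reduces the substrate to bounded treewidth, and Chapter 5 carries a routing of the reduced substrate back to the original one. Chapter 6 lists what remains open.

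## 2 RELATED WORK

Section 2.1 covers routing problems with given terminals, and Section 2.2 covers the VNEP. Section 2.3 gives the origin of the techniques used here.

### 2.1 Related Problems

Once the hosts are chosen, the VNEP is an Unsplittable Flow Problem (UFP). With equal demands, it is fixed-parameter tractable in the number $k$ of commodities (ROBERTSON; SEYMOUR, 1995). With two different demands it is NP-Hard already for $k=2$ (NAVES; SONNERAT; VETTA, 2010). Ganian, Rocton and Unterberger (2024) classify the UFP under structural parameters such as treewidth and path length.

Kleinberg (1998) is the closest earlier work. It solves the UFP exactly for fixed $k$ when the capacities are one and the demands are at most one half. There, any two commodities can cross anywhere. Here, an edge can be thinner than some demands, and the heavy links can exhaust the edges that the light links need.

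Giannopoulou et al. (2020) obtain a guarantee of the same kind as ours for unit demands in digraphs. For fixed $k$, they either find paths that use each node at most twice or exclude disjoint paths.

When $k$ is unbounded, randomized rounding approximates the congestion within $O(\log n/\log\log n)$ (RAGHAVAN; THOMPSON, 1987). A constant factor is impossible under a standard assumption (ANDREWS et al., 2010). For a single source, the overload can be bounded by the largest demand (DINITZ; GARG; GOEMANS, 1999), and a constant factor is attainable for arbitrary demands (SKUTELLA, 2002). We know of no earlier algorithm for arbitrary terminals, demands and capacities that is polynomial for each fixed $k$ and whose factor depends on neither $k$ nor $n$.

### 2.2 Virtual Network Embedding Problem

Amaldi et al. (2016) and Rost and Schmid (2020) prove hardness for several variants of the problem. Benhamiche et al. (2025) classify pairs of topologies under uniform demands. Figiel et al. (2021) give an algorithm that is exponential only in the request, for substrates that are trees. Rost, Döhne and Schmid (2019) handle general substrates and requests of bounded treewidth by randomized rounding, with capacity violations that grow with the substrate.

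### 2.3 Walls and Rerouting

Deleting edges from a large wall until the treewidth is small is the method of Robertson and Seymour (1995). Using the wall as a crossbar with congestion two is due to Kleinberg (1998). Chudnovsky et al. (2016) and Marx and Wollan (2014) show that 4-edge-connectivity gives crossings in a wall, and Section 5.1 adapts this idea. Important cuts were applied to low congestion routing by Kawarabayashi, Kobayashi and Kreutzer (2014). Section 5.2 uses the deferred acceptance procedure of Gale and Shapley (1962), which Conforti, Hassin and Ravi (2003) applied to the splicing of paths.

What this work adds is the treatment of unequal demands. Links are reduced from the heaviest to the lightest and restored in the opposite order, and the crossings of each link are placed on edges that the heavier links do not use.

## 3 ALMOST FEASIBLE MAPPINGS

### 3.1 Problem Definition

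The problem is the one of Moura (2015). The substrate $G^S=(V^S,E^S)$ is an undirected graph with $n$ nodes, CPU capacities on the nodes, and a bandwidth capacity $B_e$ on each edge $e$. The virtual network is an undirected graph with $h$ nodes, CPU demands on the nodes, and $k$ links. The links are numbered so that their demands satisfy $d_1\ge\dots\ge d_k\ge0$. The size of the input is denoted by $N$.

A *mapping* places the virtual nodes on distinct physical nodes with enough CPU. It also assigns to each link a path between the hosts of its ends. A set $L$ of links *fits* the edge $e$ if $\sum_{j\in L}d_j\le B_e$. A mapping is *feasible* if, on every edge, the set of links that use the edge fits it. It is *almost feasible* if, on every edge,

1. each link that uses the edge fits it alone, and
2. every proper subset of the links that use the edge fits it.

In an almost feasible mapping, the load of $e$ is at most $B_e$ plus the *smallest* demand on $e$. An edge with $q\ge2$ links has load at most $\frac{q}{q-1}B_e$, as is seen by adding the $q$ inequalities of condition 2. Hence every load is at most $2B_e$.

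### 3.2 Model

Suppose that the hosts are given, so that link $j$ has to join two distinct nodes $s_j$ and $s'_j$. The algorithm works with a more general model, in which a link may be forbidden on some edges and travel for free on others.

A *state* consists of edge sets $X_1,\dots,X_k$ and spanning subgraphs $G_1\subseteq\dots\subseteq G_k$ of $G^S$, such that $d_j\le B_e$ for every edge $e$ of $G_j$. We let $G_0$ have no edges. In the *initial state*, $G_j$ has all edges with $B_e\ge d_j$, and every $X_j$ is empty.

A *routing* of a state has an $s_j$–$s'_j$ path $P_j\subseteq G_j$ for each $j$. Link $j$ is *charged* on the edges of $P_j$ that are not in $X_j$. Let $L(e)$ be the set of links charged on $e$. The routing is *exact* if $L(e)$ fits $e$ for every $e$. It is *$i$-relaxed* if, for every $e$,

- **(R1)** every proper subset of $L(e)$ fits $e$, and
- **(R2)** $L(e)\cap\{1,\dots,i-1\}$ fits $e$.

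Both conditions survive when $L(e)$ shrinks. An exact routing is $k$-relaxed, and an $i$-relaxed routing is $i'$-relaxed for all $i'\le i$. In the initial state, the exact routings are the feasible ones and the 1-relaxed routings are the almost feasible ones.

### 3.3 Complexity

This section shows that the overload and the bound on the request are both needed. Both reductions pin nodes in the same way. Give some virtual nodes distinct CPU demands, and give as many physical nodes exactly these capacities, with all other capacities smaller. Considering the demands in decreasing order shows that each of these virtual nodes has to be placed on its counterpart.

**Proposition 1.** *For every $\lambda<1$ there is a virtual network with two links for which it is NP-Hard to distinguish between these cases: a feasible mapping exists; every mapping overloads some edge by more than $\lambda$ times the smallest demand on that edge.*

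*Proof.* Consider an undirected graph with thin and thick edges, and two pairs of terminals. It is NP-Hard to decide whether the pairs can be joined by edge-disjoint paths, the second of which uses only thick edges (NAVES; SONNERAT; VETTA, 2010; see also SHEPHERD; VETTA, 2015, Section 2). Pendant thick edges make the four terminals distinct.

Choose an integer $\beta\ge2$ with $\beta-1>\lambda\beta$. Thin edges receive capacity 1, and thick edges capacity $\beta$. Two links, with demands 1 and $\beta$, are pinned to the two pairs. If the paths exist, they form a feasible mapping. Otherwise, every mapping has an edge with both links, overloaded by at least 1, or a thin edge with only the heavy link, overloaded by $\beta-1$. □

The second reduction starts from Partitioned Subgraph Isomorphism. Its input is a graph $F$ without isolated nodes, and a graph $J$ whose nodes are partitioned into classes $V_u$, $u\in V(F)$. The question is whether nodes $a_u\in V_u$ can be chosen so that $a_ua_v\in E(J)$ whenever $uv\in E(F)$. This problem contains Multicolored Clique, so it is NP-Hard and W[1]-Hard. Under ETH it has no algorithm with time $f(F)\,|V(J)|^{o(m/\log m)}$, where $m=|E(F)|$ (MARX, 2010). The reduction encodes choices by order constraints, as in the Grid Tiling variant of Marx and Sidiropoulos (2014). Fix linear orders on $E(F)$ and on each class.

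**Physical Substrate Network:** For each $uv\in E(F)$ and each edge $ab$ of $J$ with $a\in V_u$ and $b\in V_v$, create a *cluster*. It is a copy of $K_{4,9}$ with edges of capacity 1. The nodes on its smaller side have *type* $uv$ and are labeled $u^+,u^-,v^+,v^-$. The first two have *value* $a$, and the other two have value $b$.

For each label, create a *rail*. This is a path with edges of capacity 2 that visits all nodes with that label and has two new end nodes. Rail $u^+$ visits them by increasing value, and rail $u^-$ by decreasing value. On both rails, ties are broken by increasing type and then arbitrarily.

**Virtual Network:** Apply the same construction with $F$ in place of $J$, each class having one node, and read capacities as demands. The ends of each virtual rail are pinned to the ends of the physical rail with the same label, using CPU values $2,3,\dots$. All other CPU demands and capacities are 1. The virtual network has $\Theta(m)$ nodes and links.

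**Lemma 3.3.1.** *If the nodes $a_u$ exist, there is a feasible mapping. If there is an almost feasible mapping, the nodes $a_u$ exist.*

*Proof.* Given the nodes $a_u$, map the virtual cluster of $uv$ onto the cluster of $a_ua_v$. The hosts of the inner nodes of a virtual rail all have the same value, so they appear in order of type. The links of the virtual rail therefore follow consecutive subpaths of the physical rail, and the mapping is feasible.

Now take an almost feasible mapping. Links of demand 2 only use rail edges. Thus each virtual rail becomes a walk from one end of its physical rail to the other, and this walk uses every edge of the rail an odd number of times. Three such links on one edge would violate condition 2, so every edge is used exactly once. Hence the hosts appear on the rail in the order of the virtual rail. By condition 2 again, each rail edge also carries at most one link of demand 1.

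Only eight edges leave a cluster, and all are rail edges. Any two labeled nodes of a virtual cluster are joined by nine link-disjoint paths of demand 1. So the four labeled nodes of the virtual cluster of $uv$ are hosted in a single cluster. This cluster meets the rails of $u$ and of $v$, so it represents an edge of $J$ between $V_u$ and $V_v$.

As $uv$ runs in order through the edges at $u$, the end of this edge in $V_u$ cannot decrease, because of rail $u^+$. It cannot increase, because of rail $u^-$. It is therefore a single node $a_u$. □

**Theorem 3.3.1.** *Distinguishing instances that have a feasible mapping from instances that have no almost feasible mapping is NP-Hard, and W[1]-Hard in $h+k$. Under ETH it cannot be done in time $f(h)\,N^{o(h/\log h)}$ for any function $f$. This holds with link demands and edge capacities in $\{1,2\}$.*

*Proof.* The construction takes polynomial time and has $h,k=\Theta(m)$. The claims follow from Lemma 3.3.1. □

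## 4 SUBSTRATE REDUCTION

The method for given hosts is summarized in Algorithm 1. Stage $i$ deletes edges from $G_i$ until its treewidth is at most a number $w_i$ that depends only on $k$. Each deletion is compensated by letting link $i$ travel for free on a part of a wall. The reduced instance is solved exactly in Line 7, and Line 8 withdraws the free edges.

**Algorithm 1: Routing up to one link.**

1. Start from the initial state.
2. **for** $i=1,\dots,k$ **do**
3. &emsp;**while** the algorithm of Section 4.1 returns an $R$-wall $W$ in $G_i$ **do**
4. &emsp;&emsp;Select a band $D$ of $W$ and an edge $e^*$ of $D$ (Section 4.2).
5. &emsp;&emsp;Record the current state, $i$, $W$ and $D$.
6. &emsp;&emsp;Delete $e^*$ from $G_i$ and add $E(D)$ to $X_i$.
7. Find an exact routing (Section 4.3). If there is none, **return** *infeasible*.
8. Undo the recorded steps in reverse order, updating the routing (Section 5.3).
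9. **return** the routing.

We call one execution of Line 6 a *step*. The following constants are used throughout:
$$m_0=8k^2,\qquad m_1=8m_0^2,\qquad t=8m_1^2,\qquad a=12288\,t^{24},\qquad M=4^a(2a+8).$$
Let $w_0=1$. During stage $i$ we write $w=w_{i-1}$ and
$$\rho=3(w+2k+2),\qquad r=M\rho+2,\qquad R=49152\,t^{24}(60t^2+r).$$

### 4.1 Walls and Pockets

We use walls as defined by Kawarabayashi, Thomas and Wollan (2018). An *$R$-wall* is a subdivision of the hexagonal grid with $R$ disjoint horizontal paths, the *rows*, and $R$ disjoint vertical paths, the *columns*. It is 2-edge-connected, its degrees are at most three, and every row meets every column. The *pegs* are the nodes that have degree two before the subdivision. The rows and columns of a *subwall* are subpaths of rows and columns of the wall.

A *band* is the part of the wall drawn between two rows, these rows included. A band is connected. It contains a peg if it has at least three rows.

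There are a computable function $g\ge1$ and an algorithm that, in time $g(R)\,n^{O(1)}$, returns an $R$-wall or a tree decomposition of width at most $g(R)$ (ROBERTSON; SEYMOUR, 1986, 1995). We set $w_i=g(R)$. Later stages do not change $G_i$, so $G_{i-1}$ has treewidth at most $w$ during stage $i$.

Fix the wall $W\subseteq G_i$ of one step. For a node set $A$, let $\delta(A)$ be the set of edges of $G_i$ with exactly one end in $A$. Call $A$ a *pocket* if $|\delta(A)|<R$ and $A$ contains no row.

If $|\delta(A)|<R$, then exactly one of $A$ and its complement is a pocket. Indeed, some row has no edge in $\delta(A)$, and the $R$ columns prevent both sides from containing a row. Moreover:

- **(P)** A pocket $A$ meets at most $|\delta(A)|$ rows, at most $|\delta(A)|$ columns, and at most $|\delta(A)|$ bands of any family of disjoint bands.

This holds because each of these subgraphs is connected and has a node outside $A$.

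### 4.2 Band Selection

Free edges close to a terminal could hide a real bottleneck. Call a pocket $A$ *dangerous* if $|\delta(A)|<t$, the graph $G_i[A]$ is connected, and $A$ contains $s_i$ or $s'_i$.

**Lemma 4.2.1.** *In time $4^tN^{O(1)}$ one can find a band $D$ that meets no dangerous pocket, and an edge $e^*$ that lies on a cycle of $D$ and is not in $G_{i-1}$.*

*Proof.* We use the enumeration of important cuts (CYGAN et al., 2015, Section 8.2). Given a node $s$ and a node set $Q$ not containing it, this lists in time $4^tN^{O(1)}$ at most $4^t$ sets. Each listed set contains $s$, avoids $Q$, and has fewer than $t$ boundary edges. Every connected set with these three properties is contained in a listed set.

Fix $t$ rows. Run the enumeration for each $s\in\{s_i,s'_i\}$ and each fixed row $Q$ that does not contain $s$. All listed sets are pockets. By (P), a dangerous pocket avoids one of the fixed rows, so it is contained in one of the at most $2t4^t$ listed sets.

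The wall contains $2t^24^t$ disjoint bands with $w+1$ rows each. A listed set meets fewer than $t$ of them, so some band $D$ meets no listed set.

The band $D$ has a $(w+1)\times(w+1)$ grid minor, so its treewidth exceeds $w$. If all its edges that lie on cycles were in $G_{i-1}$, its treewidth would be at most $\max\{w,1\}=w$. Hence $e^*$ exists. □

Since $e^*$ is not in $G_{i-1}$, the graphs remain nested after the step.

**Lemma 4.2.2.** *If the state before a step has an exact routing, so does the state after it.*

*Proof.* Only $P_i$ can be affected. If it uses $e^*$, replace this edge by a path in $D-e^*$, and shorten the resulting walk to a path. The edges of $D$ are now in $X_i$, so no set $L(e)$ grows. □

### 4.3 Solving the Reduced Instance

**Lemma 4.3.1.** *Given a tree decomposition of $G_k$ of width $w_k$, an exact routing can be found, or shown not to exist, in time $2^{O(kw_k)}N^{O(1)}$.*

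*Proof.* An edge set in which $s_j$ and $s'_j$ are the only nodes of odd degree contains an $s_j$–$s'_j$ path. It is therefore enough to choose, for each edge $e$, a set of links $j$ with $e\in E(G_j)$ whose charged part fits $e$, subject to these parity conditions. Dynamic programming over the decomposition does this with $k$ parity bits for each node of a bag. □

## 5 PATH RECONSTRUCTION

This chapter shows how to undo one step of stage $i$. Throughout Sections 5.1 to 5.3, $G_i$ denotes the graph before the step, and $W$ and $D$ are the recorded wall and band. We are given an $i$-relaxed routing $P_1,\dots,P_k$ of the state after the step.

Let $H=P_1\cup\dots\cup P_{i-1}$. These paths will not be changed. Since $H\subseteq G_{i-1}$, its treewidth is at most $w$. Let $\Gamma$ be the multigraph obtained from $G_i$ by doubling every edge that is not in $H$. The copies of an edge count the links $j\ge i$ that it can receive without violating (R1): one on top of the heavier links, or two if there are none.

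A *crossbar* is a family of pairwise edge-disjoint connected subgraphs of $\Gamma$, any two of which share a node. Section 5.1 finds a crossbar. Section 5.2 attaches it to both ends of $P_i$. Section 5.3 reroutes link $i$ through it, together with the lighter links that are in the way.

### 5.1 Obtaining a Crossbar

Let $\delta_\Gamma(A)$ be the boundary of $A$ in $\Gamma$. Call a node *weak* if it lies in a pocket $A$ with $|\delta_\Gamma(A)|\le3$. We use the standard inequality, valid in every multigraph,
$$|\delta(A\setminus A')|+|\delta(A'\setminus A)|\le|\delta(A)|+|\delta(A')|. \tag{5.1}$$

**Lemma 5.1.1.** *Every $\rho$-subwall $W'$ of $W$ has a node that is not weak.*

*Proof.* Suppose otherwise. Cover $V(W')$ by pockets $A$ with $|\delta_\Gamma(A)|\le3$, choosing the cover of minimum total size. Each of these pockets meets $W'$. They are also disjoint. If two of them, $A$ and $A'$, intersected, then by (5.1) we could replace $A$ by $A\setminus A'$, or $A'$ by $A'\setminus A$.

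Let $W''$ be obtained from $W'$ by identifying the nodes in each pocket. The images of the unions of one row and one column of $W'$ are connected and pairwise intersect. By (P), fewer than $\rho/3$ pockets miss some row and some column. So these images form a bramble of order at least $\rho/3$, and $W''$ has treewidth at least $\rho/3-1=w+2k+1$ (SEYMOUR; THOMAS, 1993).

Consider a pocket $A$ of the cover that contains no end of $P_1,\dots,P_{i-1}$. Since $W$ is 2-edge-connected, $\delta(A)$ has at least two edges. If one of them were doubled in $\Gamma$, then $\delta(A)$ would contain exactly one edge of $H$. This is impossible, because a path that enters $A$ has to leave it. Hence all edges of $\delta(A)$ are in $H$.

For the same reason, a component of $H[A]$ that is incident with one edge of $\delta(A)$ is incident with two. As $|\delta(A)|\le3$, a single component of $H[A]$ is incident with all of them.

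Contracting these components shows that $W''$, without at most $2k$ nodes, is a minor of $H$. Thus $H$ has treewidth at least $w+1$, a contradiction. □

The next lemma uses the Flat Wall Theorem in the following form (KAWARABAYASHI; THOMAS; WOLLAN, 2018, Theorems 1.3 and 1.9 of the arXiv version). Given an $R$-wall $\hat W$ in a graph $\Lambda$, a polynomial time algorithm returns one of two outcomes:

- **(F1)** $t$ disjoint connected node sets, pairwise joined by an edge, each meeting at least $t$ rows of $\hat W$;
- **(F2)** a set $Z$ of at most $a$ nodes, an $r$-subwall $\hat W^*$ disjoint from $Z$, and a separation $(Y_0,Y_1)$ of $\Lambda-Z$ with $V(\hat W^*)\subseteq Y_1$. The set $Y=Y_0\cap Y_1$ lies on the outer cycle of $\hat W^*$ and contains its pegs, and $\Lambda[Y_1]$ has no cross.

A *cross* is a pair of disjoint paths that meet $Y$ exactly in their four ends, with these ends alternating along the outer cycle.

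**Lemma 5.1.2.** *One can find in polynomial time a crossbar with $t$ members, each meeting at least $t$ rows of $W$.*

*Proof.* Let $\Lambda$ have one node $(v,e)$ for each edge $e$ of $\Gamma$ and each end $v$ of $e$. We call it a *half* of $e$ and say that it *sits* at $v$. Two halves are adjacent if they belong to the same edge or sit at the same node.

Take one copy of each edge of $W$ and, at each node of $W$, join its two or three halves by a path. This gives a subdivision $\hat W$ of $W$ in $\Lambda$, whose rows sit on the rows of $W$. Apply the Flat Wall Theorem to it.

Suppose that (F1) is returned. For each of the $t$ sets, take the nodes where its halves sit and the edges that have both halves in it. An edge whose halves lie in two different sets is added to one of the two subgraphs. The resulting subgraphs form the required crossbar.

It remains to exclude (F2). Split the inner rows of $\hat W^*$ into $M$ groups of $\rho$ consecutive rows. The groups determine $M$ disjoint bands of $W$, and a peg of $\hat W^*$ sits in each of them. Each group also determines, together with $\rho$ inner columns, a $\rho$-subwall of $W$. By Lemma 5.1.1, we can select in each of these subwalls a node that is not weak. The selected nodes lie in different bands, and each has a half in $Y_1\setminus Y_0$. Let $F$ be the set of the at most $a$ edges of $\Gamma$ that have a half in $Z$.

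Fix a selected node $y$. The halves outside $Z$ that sit at $y$ form a clique $K_y$. This clique meets $Y_1\setminus Y_0$, so it is contained in $Y_1$. Four disjoint paths from $K_y$ to $Y$ in $\Lambda[Y_1]$ could be joined through the clique to form a cross. By Menger's theorem, some set $Z_y$ of at most three halves meets all paths from $K_y$ to $Y$ in $\Lambda[Y_1]$, and hence all such paths in $\Lambda-Z$.

Delete from $\Gamma$ the edges of $F$ and the edges with a half in $Z_y$. Let $A_y$ be the node set of the component that contains $y$. Then $A_y$ has at most three boundary edges in $\Gamma-F$, and at most $a+3$ in $\Gamma$.

If a peg of $\hat W^*$ sits in $A_y$, then a path from $y$ inside this component gives a path in $\Lambda-Z$ from $K_y$ to the peg. This path avoids $Z_y$ except possibly at the peg, so the peg belongs to $Z_y$. Hence at most three pegs sit in $A_y$. If the complement of $A_y$ were a pocket, then by (P) the set $A_y$ would contain at least $M-a-3\ge4$ of the bands. Therefore $A_y$ is a pocket. By (P), it contains at most $a+3$ selected nodes.

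The edges of $F$ have at most $2a$ ends. So there are $2a+8$ selected nodes $y$ whose sets $A_y$ contain the same ends of $F$. Since $(2a+8)(a+3)<\binom{2a+8}{2}$, two of them, $y$ and $y'$, satisfy $y\notin A_{y'}$ and $y'\notin A_y$.

Apply (5.1) in $\Gamma-F$. One of $A_y\setminus A_{y'}$ and $A_{y'}\setminus A_y$ has at most three boundary edges in that graph. This set contains no end of $F$, so it has at most three boundary edges in $\Gamma$. It is then a pocket that contains $y$ or $y'$. This contradicts the choice of the selected nodes. □

### 5.2 The Capture Procedure

A path that enters a crossbar may cut the members that other paths need. The following lemma resolves these conflicts. It is applied to two different graphs, so the members are not assumed to be edge-disjoint.

**Lemma 5.2.1.** *Let $S_1,\dots,S_p$ be paths in a multigraph, each with a designated first node. Let $\mathcal T$ be an indexed family of at least $2p^2$ connected subgraphs, any two of which share a node. One can find in polynomial time:*

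- *a set $I\subseteq\{1,\dots,p\}$ of captured indices, and $2|I|$ distinct members $T_b,T'_b$ for $b\in I$;*
- *a prefix $S'_b$ of each $S_b$, with $S'_b=S_b$ for $b\notin I$;*
- *for each $b\in I$, a path $Q_b\subseteq T_b$ from the last node of $S'_b$ to a node of $T'_b$.*

*They satisfy the following:*

*(a) if $b\notin I$, every member that meets $S_b$ is $T_c$ for some $c\in I$;*

*(b) no $T'_c$ contains an edge of any of the prefixes $S'_b$;*

*(c) if an edge of $Q_c$ lies on some prefix $S'_b$, then it lies on $S_c$.*

*Proof.* For each path, list the pairs $(u,T)$ such that $u$ is a node of both the path and the member $T$. Order the list by the position of $u$ on the path. Call a member *early* if it is among the first $p$ distinct members of some list. There are at most $p^2$ early members, so we can assign to each early $T$ a different member $T'$ that is not early. Choose a spanning tree of $T$, rooted at a node shared with $T'$.

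For early $T$, the *price* of $(u,T)$ in the list of $S_b$ is twice the depth of $u$ in this tree. It is reduced by one if the next edge of $S_b$ is the tree edge from $u$ to its parent.

Repeat the following while some path is not held and has not exhausted its list. The path offers its next pair $(u,T)$. The member $T$ holds a cheapest offer received so far and releases any other.

A member that has received an offer holds some path from then on. When a path makes an offer, the members it tried before are holding other paths, so there are at most $p-1$ of them. Thus all offers go to early members, and their prices are defined.

At the end, let $I$ index the held paths. If $S_b$ is held through the offer $(u_b,T_b)$, let $S'_b$ end at $u_b$. Let $Q_b$ be the tree path from $u_b$ to the root of $T_b$, and let $T'_b$ be the member assigned to $T_b$. A path that is not held has exhausted its list, which gives (a).

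Suppose that $S'_b$ traverses an edge $e$ starting from the node $u$. Then $S_b$ has offered all its pairs at $u$. So every member containing $e$ is early, which gives (b).

If $e$ also lies on $Q_c$, then $S_b$ has offered $(u,T_c)$, at a price no lower than that of the offer held by $T_c$. Since $u$ is on $Q_c$, this forces $u=u_c$. Hence $e$ is the first edge of $Q_c$, and the price of $S_b$ was reduced by one. The price of $S_c$ must have been reduced too, so $e$ is the next edge of $S_c$. This gives (c). □

**Lemma 5.2.2.** *Let $S$ be a path in $G_i$ from $s_i$ or $s'_i$ to a node of $D$, and let $2m\le t$. Let $\mathcal T$ be a crossbar with $8m^2$ members, each meeting at least $t$ rows. One can find in polynomial time a crossbar with $m$ members, each of which meets $S$ and contains a member of $\mathcal T$.*

*Proof.* We first find $2m$ edge-disjoint paths in $\Gamma$, possibly trivial, from $V(S)$ to $2m$ distinct members. This is a maximum flow problem. The edges of $\Gamma$ have capacity one, and each member can absorb one unit, at any of its nodes.

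If the flow is smaller than $2m$, a minimum cut gives a set $A\supseteq V(S)$ with
$$|\delta_\Gamma(A)|+|\{T\in\mathcal T: T\text{ meets }A\}|<2m.$$
Some member then avoids $A$. This member meets $t$ rows, so by (P) the complement of $A$ is not a pocket. Hence $A$ is one. The component of $G_i[A]$ that contains $S$ is a dangerous pocket meeting $D$, contrary to the choice of $D$.

Apply Lemma 5.2.1 in $\Gamma$ to these $p=2m$ paths. They end in distinct members, so (a) gives $2m-|I|\le|I|$, that is, $|I|\ge m$. For $b\in I$, the graph $S'_b\cup Q_b\cup T'_b$ is connected, meets $S$, and contains $T'_b$. These graphs pairwise intersect. They are edge-disjoint by (b), (c), and the edge-disjointness of the paths and of the members. Keep $m$ of them. □

### 5.3 Undoing a Step

**Lemma 5.3.1.** *An $i$-relaxed routing of the state after a step of stage $i$ can be converted, in polynomial time, into an $i$-relaxed routing of the state before it.*

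*Proof.* If $P_i$ has no node in $D$, the routing and its charges do not change. Otherwise, let $S_1$ be the subpath of $P_i$ from $s_i$ to the first node in $D$. Let $S_2$ be the corresponding subpath from $s'_i$. Neither contains an edge of $D$.

Take the crossbar of Lemma 5.1.2. Apply Lemma 5.2.2 with $S_1$ and $m=m_1$, and then with $S_2$ and $m=m_0$. This gives a crossbar with $8k^2$ members, all of which meet both $S_1$ and $S_2$. Regard the members as subgraphs of $G_i$. An edge of $H$ then lies in at most one member, and any other edge in at most two.

Each link $j\ge i$ now receives two paths. Link $i$ receives $S_1$ and $S_2$. A link $j>i$ receives $P_j$ traversed from $s_j$, and $P_j$ traversed from $s'_j$. Apply Lemma 5.2.1 in $G_k$ to these $p\le2k$ paths. By (a), both $S_1$ and $S_2$ are captured, since they meet more than $p$ members.

If both paths $S_b,S_c$ of a link $j$ are captured, replace $P_j$ by an $s_j$–$s'_j$ path in the connected graph
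$$S'_b\cup Q_b\cup T'_b\cup T'_c\cup Q_c\cup S'_c .$$
This path lies in $G_j$, because $G_i\subseteq G_j$. All other links keep their paths. If a link $j>i$ keeps its path, then all of $P_j$ is one of the prefixes.

We check (R1) and (R2) on an edge $e$. The links $1,\dots,i-1$ have the same paths and charges as before, so (R2) holds. There are three cases for (R1).

*The edge lies on a prefix.* By (b) and (c), every link $j\ge i$ that now uses $e$ has $e$ on one of the two paths it received. So it used $e$ before. For $j=i$, this also shows that $e$ is not in $D$, so withdrawing the free edges creates no charge on $e$. Thus $L(e)$ has not grown.

*The edge lies on no prefix and is in $H$.* A link $j\ge i$ can use $e$ only within a member assigned to it, and different links have different members. So at most one link $j\ge i$ uses $e$. Let $L_0=L(e)\cap\{1,\dots,i-1\}$, which fits $e$ by (R2). If there is no such link, then $L(e)=L_0$. Otherwise $L(e)\subseteq L_0\cup\{j\}$, and $d_j$ is at most every demand in $L_0$. Every proper subset of $L_0\cup\{j\}$ then has total demand at most that of $L_0$, so it fits.

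*The edge lies on no prefix and is not in $H$.* No link $j<i$ uses $e$. As in the previous case, the other links use it only within their members, so there are at most two of them. Each fits $e$ alone, by the definition of a state. □

### 5.4 Correctness and Running Time

**Theorem 5.4.1.** *There are a computable function $f$ and a deterministic algorithm that, given any instance of the single-path VNEP on undirected networks, either correctly reports that no feasible mapping exists or returns an almost feasible mapping. The running time is $f(k)\,n^hN^{O(1)}$. If the hosts are given, it is $f(k)\,N^{O(1)}$.*

*Proof.* Suppose first that the hosts are given, and run Algorithm 1. Each step of stage $i$ deletes an edge of $G_i$, so there are at most $k|E^S|$ steps. All constants depend only on $k$. The running time follows from Section 4.1 and Lemmas 4.2.1, 4.3.1 and 5.3.1.

If a feasible routing exists, then by Lemma 4.2.2 the last state has an exact routing. So the answer *infeasible* is always correct.

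Otherwise Line 7 finds an exact routing, which is $k$-relaxed. Line 8 undoes the stages in the order $k,k-1,\dots,1$. By Lemma 5.3.1, the routing stays $i$-relaxed while stage $i$ is undone. It is therefore $(i-1)$-relaxed when stage $i-1$ is reached. The result is a 1-relaxed routing of the initial state, which is almost feasible.

If the hosts are not given, run Algorithm 1 on each of the at most $n^h$ placements that respect the CPU demands. Return any mapping found, and report infeasibility if there is none. □

The *congestion* of a mapping is the largest ratio between the load and the capacity of an edge.

**Corollary 1.** *In undirected graphs with arbitrary positive demands and capacities, the minimum congestion of an unsplittable flow with $k$ commodities can be approximated within a factor 2 in time $f(k)\,N^{O(1)}$. The same holds for the VNEP in time $f(k)\,n^hN^{O(1)}$.*

*Proof.* The optimum $\mu^*$ is one of the at most $2^k|E^S|$ numbers $\sum_{j\in L}d_j/B_e$. Try these numbers $\mu$ in increasing order, with capacities $\mu B_e$. Algorithm 1 allows different links to share terminals, so it applies to any unsplittable flow instance. The first success occurs at some $\mu\le\mu^*$, and it has congestion at most $2\mu$. □

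## 6 CONCLUDING REMARKS

This work showed that a fixed virtual network can be embedded in polynomial time up to one link per edge, in any undirected substrate that admits a feasible mapping. Neither relaxation can be dropped unless P = NP. The overload is optimal in terms of the smallest demand on the edge. Under ETH, the exponent of the running time is optimal up to a logarithmic factor.

The result is theoretical. The function $f$ is far too large for an implementation, and no experiments were made. The reconstruction may also lengthen the paths, so nothing is claimed about the cost that Moura (2015) minimizes.

Two questions remain. The first is the best multiplicative factor. The construction of Proposition 1, with $\beta$ a rational close to $(1+\sqrt5)/2$, makes every factor below this number NP-Hard. Skutella (2002) obtains the same constant for a single source in digraphs. Corollary 1 gives the factor 2. The second question is whether feasibility can be decided exactly in polynomial time for a fixed virtual network when every link fits alone on every edge.
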